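# Silent Deception in Linear-Quadratic Control

Claude

*Autonomous unpublished manuscript*

**Abstract.** An agent watched by an adversary can be made deceptive by rewarding a log-likelihood ratio in its quadratic cost. In the model of Kim, Zhou, Benvenuti, Hu, and Hale, a blue team has an acceleration input $\alpha$ and a perturbation input $\beta$, and a red team trusts the trajectory if a test accepts $\beta\equiv0$. We ask whether the optimal controller can leave $\beta$ unused and still distort $\alpha$. We treat every dimension and every deception intensity $\lambda$ strictly inside the known well-posedness range. The answer depends on $\lambda_s$, the largest eigenvalue of the product of the position noise covariance and the velocity tracking weight. We classify the constant deception patterns whose optimal $\beta$-gain vanishes in steady state, and nonzero ones exist exactly when $\lambda<\lambda_s$. We then maximize the distortion of $\alpha$ over all time-varying patterns, under a Kullback–Leibler budget $\delta$ on the evidence against $\beta\equiv0$. For small $\delta$, the maximum is of order $\delta^2$ at every horizon $T\ge2$. For every sufficiently large fixed $\delta$, its logarithm is $2T\log(\lambda_s/\lambda)+O(\sqrt T)$ below $\lambda_s$, of order $T^{2/3}$ at $\lambda_s$, and of order $\log T$ above $\lambda_s$.

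## I. Introduction

The trajectory of a linear-quadratic (LQ) controller carries information about its objective. Kim et al. [1] protect this information through deception. Their blue team tracks a reference velocity with an input $\alpha$ and can perturb its position with a second input $\beta$. A reward of intensity $\lambda$ draws $\beta$ toward a prescribed affine feedback, called the deception pattern. The red team tests the hypothesis $\beta\equiv0$ and, if it accepts, uses the trajectory for further inference.

Both the test and the deception measure of [1] concern $\beta$ alone. However, $\alpha$ is the input that reflects the blue team's objective, and the two inputs come from one optimization problem. An agent could of course change $\alpha$ by hand without affecting the test. The question here is about the optimal controllers that the framework produces: *if the optimal $\beta$ is almost invisible, must the optimal $\alpha$ be almost honest?*

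We show that this holds only when the total evidence carried by $\beta$ is below a constant. With a larger, still fixed, amount of evidence, the distortion of $\alpha$ can grow without bound in the horizon. It can grow fastest when the intensity is *small*.

### A. Summary of Contributions

All results assume the strict form of the well-posedness condition of [1] (Assumption 1).

1. We classify the constant patterns that are *silent*, meaning that the optimal $\beta$-gain tends to zero away from the terminal time (Theorem 1). They correspond to the subspaces on which an explicit quadratic form is positive definite. For a zero reference velocity, they hold the corresponding position coordinates near any chosen decoy (Corollary 1).
2. Over all time-varying patterns, we show that a small evidence budget $\delta$ permits a distortion of order exactly $\delta^2$, uniformly in the horizon (Theorem 2).
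3. For sufficiently large fixed budgets, we determine the order of the logarithm of the largest distortion. There are three regimes, and in the exponential one we find the exact rate (Theorem 3).

### B. Related Works

The closest work is [1]. It solves the control problem for a given pattern and bounds the probability that the test statistic exceeds its threshold. The likelihood-ratio reward was introduced in continuous time by Zhou et al. [2], [3]. It is noted in [3] that the optimal inputs are coupled, and scalar results in [1], [3] show that they decouple at zero and full intensity. These works do not ask how far one input constrains the other.

Trade-offs between Kullback–Leibler (KL) stealth and damage have been studied for injection attacks [4]–[6]. For finite Markov decision processes, Santi et al. [7] prove that a fixed KL budget limits an attacker's gain to $O(\sqrt T)$ under irreducibility and identifiability assumptions. In those problems the attacker chooses its input directly. Here the budget covers one input, and the other is tied to it only through optimality. Yao et al. [8] hide an LQ objective by deploying a different gain, without a likelihood test.

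Silent patterns are reminiscent of zero-dynamics attacks [9], although the cancellation here occurs in an optimality condition. Our main recursion resembles the Riccati equations of risk-sensitive control and LQ games [10]. We use no results from either subject.

### C. Notations

We write $|x|$ for the Euclidean norm, $\|M\|$ for the operator norm, and $|x|_M^2=x^\top Mx$. The *gain* of an affine feedback is its linear part. Constants $c,C,\kappa>0$ and $\rho\in(0,1)$ may change from line to line. They depend on the cost weights, the noise covariances, and $\lambda$, and on a budget where this is stated. They never depend on $T$, the initial state, or the reference.

## II. Preliminaries and Problem Statements

### A. The Deception Model

In [1], the velocity and position $v_t,p_t\in\mathbb R^n$ start from a deterministic state and obey
$$v_{t+1}=v_t+\alpha_t+Z_t,\qquad p_{t+1}=p_t+v_t+\beta_t+Y_t .$$
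The noises $Z_t\sim\mathcal N(0,\Sigma_z^2)$ and $Y_t\sim\mathcal N(0,\Sigma_y^2)$ are all independent. The primary cost is
$$J^{\rm primary}=\tfrac12\mathbb E\Big[\sum_{t=0}^{T-1}\big(|\alpha_t|^2_{R_\alpha}+|\beta_t|^2_{R_\beta}+|v_t-\bar v_t|^2_{R_v}\big)+|v_T-\bar v_T|^2_{T_v}\Big].$$
All weights and covariances are positive definite.

A *pattern* is a sequence of affine maps $f_t=F^b_tv_t+F^c_tp_t+f^d_t$. Let $L_t$ be the likelihood ratio of $\mathsf H_1:\beta_t=f_t$ against $\mathsf H_0:\beta\equiv0$, with the same feedback $\alpha$ under both. The blue team minimizes $J^{\rm primary}-\lambda\mathbb E\log L_T$. Set
$$\Lambda:=\lambda(\Sigma_y^2)^{-1},\qquad W:=R_\beta-\Lambda .$$
Since $\lambda\mathbb E\log L_T=\frac12\sum_t\mathbb E(|\beta_t|_\Lambda^2-|\beta_t-f_t|_\Lambda^2)$, the reward replaces $|\beta_t|^2_{R_\beta}$ in the cost by $|\beta_t|_W^2+|\beta_t-f_t|^2_\Lambda$.

**Assumption 1.** $\lambda>0$ and $W\succ0$.

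This is the strict form of the condition in [1, Theorem 1]. Every pattern then has a unique optimal feedback $(\alpha^*,\beta^*)$, and it is affine. We also use the following standard fact, stated in [11, Ch. 14] in its dual filtering form.

**Lemma 1 (Riccati convergence).** Consider a time-invariant LQ problem with controllable dynamics and a stage cost that is jointly positive definite in state and input. Its algebraic Riccati equation has a unique positive semidefinite solution, and this solution is stabilizing. The Riccati recursion converges to it geometrically from every positive semidefinite terminal matrix.

In that setting, the finite-horizon closed-loop matrices differ from a stable matrix by summable errors. Hence a product of $j$ consecutive ones has norm at most $C\rho^j$.

The *honest* controller minimizes $J^{\rm primary}$. It uses $\beta\equiv0$ and an affine feedback $\alpha_t^0(v_t)$, with Riccati matrices
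$$\Pi_T=T_v,\qquad \Pi_t=R_v+(\Pi_{t+1}^{-1}+R_\alpha^{-1})^{-1}.$$
Let $\Pi$ be their limit as $T-t\to\infty$.

### B. Problem Statements

Let $\mathbb P^*$ be the law of the optimal trajectory. Let $\mathbb P_0$ be the law under $\mathsf H_0$, that is, under the feedback $(\alpha^*,0)$. The *evidence* of a pattern is
$$\mathcal K:=\mathrm{KL}(\mathbb P^*\|\mathbb P_0)=\tfrac12\sum_{t=0}^{T-1}\mathbb E|\beta^*_t|^2_{(\Sigma_y^2)^{-1}} .$$
By Pinsker's inequality, any test of $\mathsf H_0$ with level $a$, sequential or not, rejects with probability at most $a+\sqrt{\mathcal K/2}$.

The *distortion* of a pattern is
$$\mathcal E:=\tfrac12\sum_{t=0}^{T-1}\mathbb E\big|\alpha_t^*-\alpha^0_t(v_t)\big|^2_{R_\alpha+\Pi_{t+1}} .$$
By completion of squares, this is the excess of the $(\alpha,v)$ part of $J^{\rm primary}$ over its honest value.

**Definition 1.** A pattern with constant gains $(F^b,F^c)$ is *silent* if the gain of $\beta_t^*$ tends to zero as $T-t\to\infty$.

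**Problem 1.** Find all silent patterns.

**Problem 2.** Determine the growth in $T$ of
$$\Delta_T(\delta):=\sup\{\mathcal E:\ \mathcal K\le\delta\},$$
where the supremum is over all patterns on horizon $T$, with no bound on their coefficients.

**Problem 3.** Quantify these effects for the parameters used in [1].

## III. Silent Pattern Design

We begin with Problem 1. Define
$$\lambda_s:=\text{the largest eigenvalue of }\Sigma_y^2R_v .$$
Call a subspace $\mathcal V\subseteq\mathbb R^n$ *positive* if the form $\Sigma_y^2-\lambda R_v^{-1}$ is positive definite on it. If the columns of $U$ are a basis of $\mathcal V$, put
$$S_{\mathcal V}:=U\big[(U^\top R_v^{-1}U)^{-1}-\lambda(U^\top\Sigma_y^2U)^{-1}\big]U^\top .$$
This matrix does not depend on the basis. The zero subspace counts as positive, with $S_{\{0\}}=0$.

**Theorem 1 (Classification).** *Under Assumption 1, a constant pattern is silent if and only if*
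$$F^c=\Lambda^{-1}S_{\mathcal V},\qquad F^b=F^cR_v^{-1}\Pi \tag{1}$$
*for a positive subspace $\mathcal V$, which is then unique. In that case the gains of $\beta^*_t$ and $\alpha_t^*-\alpha_t^0$ converge, geometrically in $T-t$, to those of $0$ and*
$$-\Pi^{-1}S_{\mathcal V}\,(p+R_v^{-1}\Pi v),$$
*respectively. Nonzero silent patterns exist if and only if $\lambda<\lambda_s$. The largest possible rank of $F^c$ is the number of eigenvalues of $\Sigma_y^2R_v$ that exceed $\lambda$.*

*Proof.* See Appendix B. ∎

The threshold does not involve $R_\alpha$, $R_\beta$, $T_v$, or $\Sigma_z^2$. For $n=1$ and $\lambda<\lambda_s$ there is exactly one nonzero silent pair of gains, and it has $F^c=\lambda_s/\lambda-1$. Thus $\mathsf H_1$ predicts an unstable position pole $\lambda_s/\lambda$, while the actual closed loop has the reciprocal pole $\lambda/\lambda_s$.

The mechanism is a balance of two incentives. The penalty $|\beta-f|_\Lambda^2$ draws $\beta$ outward, toward $f$. It also makes distant positions expensive later, which draws both inputs inward. For a silent pattern the two effects on $\beta$ cancel, and the effect on $\alpha$ remains.

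**Corollary 1 (Decoys).** *Let Assumption 1 hold and let $\bar v\equiv0$. Fix a nonzero positive subspace with basis $U$. For any $\bar p\in\mathbb R^n$, use the gains (1) and $f^d\equiv-F^c\bar p$. With $R_0:=|v_0|^2+|p_0-\bar p|^2$,*
$$\mathbb E|U^\top(p_t-\bar p)|^2\le C(1+\rho^tR_0),\qquad \mathbb E|\beta_t^*|^2\le C\rho^{T-t}(1+\rho^tR_0).$$
*In particular, $\mathcal K\le C(1+T\rho^TR_0)$. The constants may depend on $U$ but not on $\bar p$.*

*Proof.* See Appendix B. ∎

Under honest control, by comparison, the variance of every position coordinate grows at least linearly in $t$.

## IV. The Hidden Distortion Problem

We turn to Problem 2, where patterns may vary in time and $\beta^*$ need not vanish. A small enough budget does force $\alpha^*$ to be nearly honest.

**Theorem 2 (Small budgets).** *Under Assumption 1, there are $\delta_0,c,C>0$ such that*
$$c\,\delta^2\le\Delta_T(\delta)\le C\delta^2\qquad\text{for all }T\ge2\text{ and }0\le\delta\le\delta_0 .$$

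*Proof.* See Appendices C and E. ∎

This guarantee fails at a finite budget, and $\lambda_s$ determines how badly.

**Theorem 3 (Three growth regimes).** *Under Assumption 1, there is $\delta_1<\infty$ such that, for each fixed $\delta\ge\delta_1$ and as $T\to\infty$,*
$$\log\Delta_T(\delta)=\begin{cases}2T\log(\lambda_s/\lambda)+O(\sqrt T),&\lambda<\lambda_s,\\ \Theta(T^{2/3}),&\lambda=\lambda_s,\\ \Theta(\log T),&\lambda>\lambda_s.\end{cases}$$
*The implied constants may depend on $\delta$, and the upper bounds hold for every fixed $\delta>0$. For $\lambda\ne\lambda_s$, the lower bounds are achieved with $\beta^*_t=0$ almost surely for all $t\le T-2$. For $\lambda>\lambda_s$, the lower bound is $\Delta_T(\delta)\ge c\,T^{(\lambda+\lambda_s)/(\lambda-\lambda_s)}$.*

*Proof.* See Appendices D and E. ∎

For $\lambda\neq\lambda_s$, the constructed trajectories have exactly the law $\mathbb P_0$ up to time $T-1$. Before the last observation, no test of $\mathsf H_0$ has power above its level.

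Distortion is costly to the blue team, so Theorem 3 is best read as a limit on what acceptance of $\mathsf H_0$ can certify. It does not concern tests that also examine $\alpha$.

## V. Numerical Example

For Problem 3, take the parameters of [1]:
$$n=1,\quad T=20,\quad \Sigma_y^2=\Sigma_z^2=0.05,\quad R_\alpha=R_v=T_v=1,\quad R_\beta=10 .$$
Assumption 1 reads $0<\lambda<0.5$, and $\lambda_s=0.05$, so all three regimes occur. The intensity $\lambda=0.04$ selected in [1] lies in the exponential regime. Its nonzero silent pattern is $F^c=1/4$, $F^b=(1+\sqrt5)/8$.

The effect is already large at this horizon. The following bounds come from the recursions in Appendix E and involve no simulation. Let $q_t$ be the deviation of $p_t+\Pi_tv_t$ from its noiseless honest value. Define
$$k_t=\frac{\Pi_{t+1}^2}{1+\Pi_{t+1}},\qquad \tau_{19}=4.1,\qquad \tau_t=\frac{(\tau_{t+1}+k_t)^2}{\tau_{t+1}+k_t+1.25}.$$
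Use the pattern $f_t=F_t(q_t-20)$, where $F_t=1.25/(\tau_{t+1}+k_t)$ for $t\le18$ and $F_{19}=12.5/\sqrt{471.5}$. Then
$$\beta_0^*=\dots=\beta_{18}^*=0,\qquad \beta^*_{19}=(q_{19}-20)/\sqrt{471.5}.$$

We have $k_{18}=0.9$, $0.984\le k_t\le1$ for $t\le17$, and $\tau_t\le4$ for $t\le18$. Step $t\le 18$ multiplies $q_t-20$ by $\tau_{t+1}/(\tau_{t+1}+k_t)$ and adds noise of variance at most $0.181$. The factor is at most $0.803$ for $t\le17$ and equals $0.82$ for $t=18$. Therefore
$$|\mathbb Eq_{19}-20|<0.32,\qquad \operatorname{Var}q_{19}<0.553,\qquad \mathcal K<0.014 .$$

Under honest control, $q_{19}$ has mean zero and standard deviation below $1.86$. The blue team has thus moved it by more than ten honest standard deviations, while every level-$a$ test of $\mathsf H_0$ has power below $a+0.084$. Moreover, $|f_0|\ge5$ and $\log L_1=(f_0Y_0-f_0^2/2)/0.05$. The sequential test of [1], whose lower threshold is $1/99$, therefore accepts $\mathsf H_0$ after one step except with probability below $10^{-20}$.

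## VI. Conclusion

In the model of [1], an optimal deceptive controller can move the agent far from its honest trajectory while barely using the monitored input. Under Assumption 1, the same threshold $\lambda_s$ decides whether nonzero silent patterns exist and whether a fixed evidence budget can hide an exponentially large distortion. We have not determined the exact budget at which $\Delta_T$ becomes unbounded, the leading constant at $\lambda_s$, or the exact polynomial degree above $\lambda_s$.

## Appendix

### A. Supporting Lemmas

Multiplying $v,p,\alpha,\beta,f$ by $R_v^{1/2}$, we may assume $R_v=I$. This preserves $\mathcal K$, $\mathcal E$, $\lambda_s$, and the form of (1). We then have
$$r:=\lambda_s/\lambda=\|\Lambda^{-1}\| .$$

Let $(\tilde v_t,\tilde p_t)$ be the deviation of the state from the noiseless honest trajectory. Define
$$q_t=\tilde p_t+\Pi_t\tilde v_t,\qquad x_t=(\tilde v_t,q_t),\qquad z_t=\Pi_{t+1}\big(\alpha_t-\alpha_t^0(v_t)\big).$$
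The honest closed-loop matrix $M_t=(R_\alpha+\Pi_{t+1})^{-1}R_\alpha$ satisfies $\Pi_t=I+\Pi_{t+1}M_t$. Substitution gives $x_0=0$ and
$$x_{t+1}=A_tx_t+B_tz_t+E\beta_t+w_t,\qquad A_t=\begin{bmatrix}M_t&0\\0&I\end{bmatrix},\quad B_t=\begin{bmatrix}\Pi_{t+1}^{-1}\\ I\end{bmatrix},\quad E=\begin{bmatrix}0\\ I\end{bmatrix},$$
where $w_t=(Z_t,Y_t+\Pi_{t+1}Z_t)$.

Up to a constant, the blue team's cost is
$$\tfrac12\sum_t\mathbb E\big(|z_t|^2_{Q_t}+|\beta_t|_W^2+|\beta_t-f_t|_\Lambda^2\big),$$
where
$$Q_t^{-1}=\Pi_{t+1}(R_\alpha+\Pi_{t+1})^{-1}\Pi_{t+1}=I+\Pi_{t+1}-\Pi_t .$$
The $z$ terms sum to $\mathcal E$. In these coordinates the pattern has gain $[G_t\ \ F_t]$, with $F_t=F_t^c$ and $G_t=F^b_t-F^c_t\Pi_t$. The matrices $\Pi_t$, $Q_t$, $\operatorname{Cov}w_t$ and their inverses are uniformly bounded. By Lemma 1,
$$\|Q_t-I\|\le C\rho^{T-t},\qquad \|M_{s-1}\cdots M_t\|\le C\rho^{s-t}. \tag{2}$$

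Let $V_t$ be the value function of this reduced problem and $D_t\succeq0$ its Hessian, so that $D_T=0$. Define $\tilde D_t\preceq D_{t+1}$ by
$$|u|^2_{\tilde D_t}=\min_z\big\{|z|^2_{Q_t}+|u+B_tz|^2_{D_{t+1}}\big\}. \tag{3}$$
The minimizer is $z=-Q_t^{-1}B_t^\top\tilde D_tu$. Let $H_t$ be the gain of $\beta_t^*$ with respect to $x_t$. Along the optimal trajectory, write $(\mu_t,\nu_t)=\nabla V_t(x_t)$ and $(\hat\mu_t,\hat\nu_t)=\mathbb E[(\mu_{t+1},\nu_{t+1})\mid x_t]$.

**Lemma 2 (Parametrization by $\beta^*$).** With $g_t:=\Lambda(f_t-\beta^*_t)$, the optimal trajectory satisfies
$$\begin{aligned}Q_tz_t&=-\Pi_{t+1}^{-1}\hat\mu_t-\hat\nu_t,& g_t&=W\beta^*_t+\hat\nu_t,\\ \mu_t&=M_t^\top\hat\mu_t+G_t^\top g_t,& \nu_t&=\hat\nu_t+F_t^\top g_t .\end{aligned}\tag{4}$$
For every $x$, with $u=(A_t+EH_t)x$,
$$\Lambda[G_t\ \ F_t]\,x=R_\beta H_tx+E^\top\tilde D_tu, \tag{5}$$
$$|x|^2_{D_t}=|u|^2_{\tilde D_t}+|H_tx|_W^2+|WH_tx+E^\top\tilde D_tu|^2_{\Lambda^{-1}} . \tag{6}$$
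Moreover, any prescribed gains $H_t$ and means $\mathbb E\beta_t^*$ are realized by some pattern.

*Proof.* The first line of (4) consists of the first-order conditions in the Bellman equation. The second line is the envelope theorem. The linear part of $\hat\nu_t$ is $E^\top\tilde D_tu$, which gives (5). Substituting $f_t-\beta_t^*=\Lambda^{-1}g_t$ into the quadratic part of the Bellman equation gives (6).

Conversely, given $(H_t)$, define $D_t$ and $[G_t\ F_t]$ backward by (3), (5), and (6). The first-order conditions then hold, and strict convexity shows that $H_t$ is the optimal gain.

Given target means $\bar\beta_t$, solve the noiseless version of (4) backward from $\bar\mu_T=\bar\nu_T=0$. This determines $\bar g_t$ and $\bar z_t$, and then the states $\bar x_t$. Choose $f_t^d$ so that $\Lambda(f_t(\bar x_t)-\bar\beta_t)=\bar g_t$. The resulting trajectory satisfies the Lagrange conditions of the strictly convex noiseless problem. By certainty equivalence, it is the mean optimal trajectory. ∎

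Put $\gamma_t=\|H_t\|$. Let $m_t$ and $\xi_t$ be the norms of the $(\tilde v,\tilde v)$ and $(q,q)$ blocks of $D_t$. Set $m_t=\gamma_t=0$ for $t\ge T$.

**Lemma 3 (Boundedness and the velocity block).** There is $\gamma_*>0$ with the following property. Suppose that $\gamma_t\le b$ for all $t\ge1$, and that $\gamma_t>\gamma_*$ for at most $b$ such indices. Then there are $C$ and $N$, depending on $b$ but not otherwise on the pattern, such that for $1\le t\le T$,
$$\|D_t\|\le C,\qquad \sqrt{m_t}\le\tfrac12\sqrt{m_{t+N}}+C\sum_{s=t}^{t+N-1}\gamma_s . \tag{7}$$

*Proof. Step 1: boundedness.* Let $J_t(v,p)=(v,p+\Pi_tv)$. The original value function has Hessian $P_t=\operatorname{diag}(\Pi_t,0)+J_t^\top D_tJ_t$. Define $\tilde P_t\preceq P_{t+1}$ by
$$|(v,y)|^2_{\tilde P_t}=\min_a\big\{|a|^2_{R_\alpha}+|(v+a,y)|^2_{P_{t+1}}\big\}.$$
Put $\beta=H_tJ_t(v,p)$ and $y=p+v+\beta$. The computation that gave (6) now gives
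$$|(v,p)|^2_{P_t}=|v|^2+|(v,y)|^2_{\tilde P_t}+|\beta|_W^2+|W\beta+E^\top\tilde P_t(v,y)|^2_{\Lambda^{-1}} . \tag{8}$$

Choose $\gamma_*$ so that $\gamma_t\le\gamma_*$ implies $\|H_tJ_t\|\le\frac12$. We claim that for such $t$ we have $\|\tilde P_{t-1}\|\le C$, however large $P_{t+1}$ is.

Let $\ell=16\|R_\alpha\|$, and let $y=\Theta v$ minimize $|(v,y)|^2_{\tilde P_t}+\ell|y|^2$. Taking $y=0$ and $a=-v$ shows that the minimum is at most $|v|^2_{R_\alpha}$. Hence
$$\|\Theta\|\le\tfrac14,\qquad |(v,\Theta v)|^2_{\tilde P_t}\le|v|^2_{R_\alpha},\qquad E^\top\tilde P_t(v,\Theta v)=-\ell\,\Theta v .$$
For each $p$, the linear equation $p+v+H_tJ_t(v,p)=\Theta v$ has a solution with $|v|\le6|p|$. For this $v$, (8) is at most $C|p|^2$. Thus $|(v',p)|^2_{\tilde P_{t-1}}\le|v-v'|^2_{R_\alpha}+C|p|^2$ for every $v'$, which proves the claim.

At every index $t\ge 1$, (8) also gives
$$\|\tilde P_{t-1}\|\le\|P_t\|\le C(1+b)^2(1+\|\tilde P_t\|)^2 .$$
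Any $P_t$ is reached by at most $b+1$ applications of this bound, starting from the claim or from $\tilde P_{T-1}\preceq P_T$. So $P_t$ and $D_t$ are bounded.

*Step 2: the velocity block.* Fix $N$ and let $t'=\min(t+N,T)$. We construct a deterministic test sequence. Take a unit vector $v_t$, put $v_{s+1}=M_sv_s$, and set $x_{t'}=(v_{t'},0)$. Given $x_{s+1}=(v_{s+1},q_{s+1})$, let $y_s$ minimize $|x_{s+1}+Ey|^2_{\tilde D_s}+|y|^2_\Lambda$, and put $x_s=(v_s,q_{s+1}+y_s)$.

Then $A_sx_s=x_{s+1}+Ey_s$ and $E^\top\tilde D_sA_sx_s=-\Lambda y_s$. With $n_s:=|x_s|_{D_s}$, expanding the square gives
$$n_{s+1}^2\ge|A_sx_s-Ey_s|^2_{\tilde D_s}\ge|A_sx_s|^2_{\tilde D_s}+2|y_s|_\Lambda^2 .$$
So $|y_s|\le Cn_{s+1}\le C|x_{s+1}|$, and all $|x_s|$ are bounded by a constant $C_N$. By (6) and the triangle inequality,
$$n_s\le\big(|A_sx_s|^2_{\tilde D_s}+|y_s|^2_\Lambda\big)^{1/2}+C\gamma_s|x_s|\le n_{s+1}+C_N\gamma_s .$$
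By (2), $n_{t'}\le C\rho^N\sqrt{m_{t+N}}$. Therefore
$$|(v_t,0)|_{D_t}\le n_t+C\sum_{s=t}^{t'-1}|y_s|\le C(1+N)\rho^N\sqrt{m_{t+N}}+C_N\sum_{s=t}^{t'-1}\gamma_s,$$
with $C$ independent of $N$. Choose $N$ so that $C(1+N)\rho^N\le\frac12$. ∎

We next reduce the matrix problem to scalar inequalities. For $t\ge1$, let $\Sigma_t=\operatorname{Cov}x_t\succeq cI$, and define
$$\eta_t=\|E^\top\Sigma_t^{-1}E\|,\qquad h_t=\|H_tE\|,\qquad d_t=\mathbb E|\beta_t^*|^2,\qquad a_t=(\mathbb E|\nu_t|^2)^{1/2},$$
$$\omega_t=(m_{t+1}+\|Q_t-I\|^2)^{1/2},\qquad \chi_t=d_t+\omega_t^2 .$$
Unlabeled sums and maxima below run over $1\le t\le T-1$.

**Lemma 4 (Scalar inequalities).** Suppose $\mathcal K\le\delta\le\bar\delta$. The following hold with constants that depend on $\bar\delta$, but not on $\delta$ or the pattern. First, $\|D_t\|$ and $\eta_t$ are bounded for $t\ge1$, and
$$\sum(d_t+\gamma_t^2+m_t)\le C\delta,\qquad \sum\chi_t\le C,\qquad h_t^2\le\eta_td_t . \tag{9}$$
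Second, for $1\le t\le T-1$, with $\xi=\xi_{t+1}$ and $\theta=\xi/(1+\xi)$,
$$\xi_t\le\xi+\theta^2(r-1-\xi)+C(\omega_t\xi^{3/2}+h_t\xi+h_t^2), \tag{10}$$
$$\eta_{t+1}\le\eta_t-\kappa\eta_t^2+C(h_t^2+\xi^2+\omega_t^2\xi),\qquad \kappa\eta_t\le\tfrac12, \tag{11}$$
$$\|F_t\|\le r\theta+C(\omega_t\xi^{3/2}+h_t), \tag{12}$$
$$a_t\le a_{t+1}+\|F_t\|\big(a_{t+1}+C\sqrt{d_t}\big). \tag{13}$$
Finally,
$$\mathcal E\le C\sum a_t^2+C\delta\max\big(\gamma_t+\|D_{t+1}\|\big)^2 . \tag{14}$$

*Proof.* We have $d_t\ge\|H_t\Sigma_t^{1/2}\|^2$. This gives $\gamma_t^2\le Cd_t$ and $h_t^2\le\eta_td_t$. Since $\sum d_t\le C\delta$, Lemma 3 applies. Taking $\ell^2$ norms in (7) gives $\sum m_t\le C\sum\gamma_t^2$. Together with (2), this proves (9). In particular, $\xi$, $h_t$, and $\omega_t$ are bounded.

Let $y=\|E^\top\tilde D_tE\|\le\xi$. For a unit vector $q$, take $u=Eq$ and $z=-\theta q$ in (3). Since $\theta^2+(1-\theta)^2\xi=\theta$,
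$$y\le\theta^2(1+\omega_t)+\big((1-\theta)\sqrt\xi+C\theta\omega_t\big)^2\le\theta+C\omega_t\xi^{3/2}.$$
At $x=Eq$, equations (5) and (6) give
$$\|F_t\|\le ry+Ch_t,\qquad \xi_t\le y+ry^2+C(h_ty+h_t^2).$$
Because $\theta+r\theta^2=\xi+\theta^2(r-1-\xi)$, these imply (10) and (12).

The closed-loop matrix is $\Phi_t=(I-B_tQ_t^{-1}B_t^\top\tilde D_t)(A_t+EH_t)$. From $0\preceq\tilde D_t\preceq D_{t+1}$ we get $\|\tilde D_tE\|\le\xi+\omega_t\sqrt\xi$, so
$$\|\Phi_tE-E\|\le C(h_t+\xi+\omega_t\sqrt\xi).$$
Since $\Sigma_{t+1}=\Phi_t\Sigma_t\Phi_t^\top+\operatorname{Cov}w_t$, Cauchy–Schwarz gives, for all vectors $x,x'$,
$$|x'|^2_{\Sigma_{t+1}^{-1}}\le|x|^2_{\Sigma_t^{-1}}+C|x'-\Phi_tx|^2 .$$
Take $x'=Eq$ and $x=(1-s)Eq$ with $s\in[0,1]$. Then
$$\eta_{t+1}\le(1-s)\eta_t+Cs^2+C(h_t^2+\xi^2+\omega_t^2\xi).$$
The choice $s=2\kappa\eta_t$, with $\kappa$ small, proves (11).

By (4), $(\mathbb E|g_t|^2)^{1/2}\le a_{t+1}+C\sqrt{d_t}$, and (13) follows. Iterating (4) also gives
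$$\mu_t=\sum_{s=t}^{T-1}(M_{s-1}\cdots M_t)^\top G_s^\top\,\mathbb E[g_s\mid x_t].$$
By (2) and Young's convolution inequality,
$$\sum\mathbb E|\mu_t|^2\le C\max\|G_t\|^2\Big(\sum a_t^2+\delta\Big).$$
By (5), $\|G_t\|\le C(\gamma_t+\|D_{t+1}\|)\le C$. The formula for $z_t$ in (4) gives $\mathcal E\le C\sum(a_t^2+\mathbb E|\mu_t|^2)$. These three bounds prove (14). ∎

**Lemma 5.** Let $\ell\ge1$, and suppose that nonnegative numbers satisfy $u_{j+1}\le u_j-\kappa u_j^2+b^2+s_j$ for $0\le j<\ell$. Then
$$u_\ell\le\frac2{\kappa\ell}+b\sqrt{2/\kappa}+b^2+\sum_{j<\ell}s_j .$$

*Proof.* Put $u_j'=u_j-\sum_{i<j}s_i$ and $b'=b\sqrt{2/\kappa}$. We always have $u'_{j+1}\le u_j'+b^2$. If $u_j'>b'$, we also have $u'_{j+1}\le u'_j-\frac\kappa2(u_j')^2$. So if some $u_j'\le b'$, then $u_\ell'\le b'+b^2$. Otherwise $1/u'_{j+1}\ge1/u'_j+\kappa/2$ for every $j$, and $u_\ell'\le2/(\kappa\ell)$. ∎

### B. Proofs of Theorem 1 and Corollary 1

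*Necessity.* For a constant pattern, $H_t$ and $D_t$ depend only on $T-t$. All limits below are as $T-t\to\infty$. If the pattern is silent, then $\gamma_t\to0$, so Lemma 3 applies uniformly in $T$. Taking upper limits in (7) gives $m_t\to0$. Since $D_t$ is bounded and positive semidefinite, all blocks of $D_t$ and $\tilde D_t$ other than the $(q,q)$ blocks tend to zero.

Now (5) gives $G_t\to0$, that is, $F^b=F^c\Pi$. It also gives $E^\top\tilde D_tE\to S:=\Lambda F^c$, so $S$ is symmetric and positive semidefinite. By (6), $E^\top D_tE$ converges to a matrix $X$. Passing to the limit in (6) and (3) yields
$$X=S+S\Lambda^{-1}S,\qquad S=X(I+X)^{-1}. \tag{15}$$
For positive semidefinite matrices, the second equation says that $S\prec I$ and $X=S+S(I-S)^{-1}S$. So (15) amounts to
$$0\preceq S\prec I,\qquad S\big[(I-S)^{-1}-\Lambda^{-1}\big]S=0 .$$

One solution is $S=0$. Otherwise, write $S=US_0U^\top$, where $S_0\succ0$ and $U$ is an orthonormal basis of the range $\mathcal V$ of $S$. The equation becomes $(I-S_0)^{-1}=U^\top\Lambda^{-1}U$. Its only solution is $S_0=I-(U^\top\Lambda^{-1}U)^{-1}$, which is positive definite exactly when $\mathcal V$ is positive. Thus the solutions of (15) are precisely the matrices $S_{\mathcal V}$, and (1) holds. The subspace is unique because it is the range of $\Lambda F^c$.

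*Sufficiency.* The zero subspace is immediate. Otherwise, use (1) with $S=S_{\mathcal V}$. Offsets and references do not affect gains, so set them to zero. The cost then depends on $p$ only through $U^\top p$. In the state $(v,U^\top p)$, the problem is time-invariant and controllable. Its stage cost is positive definite, because it vanishes only if $\alpha=v=\beta=f=0$, which forces $U^\top p=0$. So Lemma 1 applies.

Take $X$ from (15), and perform the reduction of Appendix A with $\Pi_t\equiv\Pi$ and $Q_t\equiv I$. The matrices $D=\operatorname{diag}(0,X)$, $\tilde D=\operatorname{diag}(0,S)$, and $H=0$ satisfy (3), (5), and (6). Hence the form $|v|_\Pi^2+|p+\Pi v|_X^2$, which depends only on $(v,U^\top p)$, solves the algebraic Riccati equation. Its feedback is $\beta=0$, $z=-S(p+\Pi v)$. Lemma 1 gives geometric convergence to these gains from the actual terminal cost.

The largest dimension of a positive subspace is the number of positive eigenvalues of $\Sigma_y^2-\lambda I$. This proves the remaining claims of Theorem 1.

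For Corollary 1, replace $p$ by $p-\bar p$, which gives the homogeneous problem above. Exponential decay of closed-loop products bounds the second moment of $(v_t,U^\top(p_t-\bar p))$ by $C(1+\rho^tR_0)$. The gain of $\beta_t^*$ on this state is $O(\rho^{T-t})$, which gives the bound on $\mathbb E|\beta_t^*|^2$. Summing over $t$ bounds $\mathcal K$. ∎

### C. Proof of the Upper Bound in Theorem 2

Apply Lemma 4 with $\bar\delta=1$. By (9)–(11) and Young's inequality,
$$\xi_t\le\xi_{t+1}(1+C\xi_{t+1}+C\chi_t)+C\eta_td_t,$$
$$\eta_{t+1}\le\eta_t(1-\kappa\eta_t+C\chi_t)+C\xi_{t+1}(\xi_{t+1}+\chi_t).$$

Let $\zeta_t=\xi_t/\eta_t$, so that $\zeta_T=0$. Suppose $\zeta_{t+1}\le\zeta_*$, where $\zeta_*$ is a sufficiently small constant. The last term above is then at most $\eta_{t+1}/2$. Hence $\eta_{t+1}\le C\eta_t$ and $\xi_{t+1}\le C\zeta_{t+1}\eta_t$. Substituting this into both inequalities gives
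$$\eta_{t+1}\le\eta_te^{-\kappa\eta_t/2+C\chi_t},\qquad \zeta_t\le\zeta_{t+1}e^{-\kappa\eta_t/4+C\chi_t}+Cd_t . \tag{16}$$
By (9), iterating the second inequality from $T$ gives $\zeta_t\le C\delta$. If $\delta_0$ is small, this is at most $\zeta_*$. Backward induction therefore proves (16) and $\zeta_t\le C\delta$ for all $1\le t\le T-1$.

The first inequality in (16) implies $1/\eta_{t+1}\ge e^{-C\chi_t}(1/\eta_t+\kappa/2)$. So $\eta_t\le C/t$ and $\xi_{t+1}\le C\delta/t$. The second implies
$$c\,\zeta_{t+1}\eta_t\le\zeta_{t+1}-\zeta_t+C\delta\chi_t+Cd_t .$$
Summing gives $\sum\xi_{t+1}\le C\delta$. By (12),
$$\sum t\|F_t\|^2\le C\sum t\,(\xi_{t+1}^2+\eta_td_t)\le C\delta .$$

Since $a_T=0$, (13) gives $a_t\le\sum_{s\ge t}\|F_s\|(a_{s+1}+C\sqrt{d_s})$. The term with index $s$ occurs for $s$ values of $t$. By the Minkowski and Cauchy–Schwarz inequalities,
$$\|a\|_{\ell^2}\le\sum_s\sqrt s\,\|F_s\|\big(a_{s+1}+C\sqrt{d_s}\big)\le C\sqrt\delta\,\big(\|a\|_{\ell^2}+\sqrt\delta\big).$$
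After decreasing $\delta_0$, we obtain $\|a\|_{\ell^2}\le C\delta$. Finally,
$$\gamma_t+\|D_{t+1}\|\le\gamma_t+m_{t+1}+\xi_{t+1}\le C\sqrt\delta,$$
so (14) gives $\mathcal E\le C\delta^2$. ∎

### D. Proof of the Upper Bounds in Theorem 3

Constants may now depend on $\delta$. By (13), every $a_s$ is at most $C\sqrt T\prod_{t=1}^{T-1}(1+\|F_t\|)$. So (14) gives
$$\log\mathcal E\le C+2\log T+2\sum\log(1+\|F_t\|). \tag{17}$$
By (9) and (12), we also have
$$\|F_t\|\le C(\xi_{t+1}+\eta_t+d_t). \tag{18}$$

*Case $r>1$.* Put $\xi_t^+=\max\{\xi_t-(r-1),0\}$. The map $\xi\mapsto\theta+r\theta^2$ is increasing and fixes $r-1$. For $\xi\ge r-1$ we have $\theta\ge1-1/r$. Thus (10) gives
$$\xi_t^+\le\big(1-(1-1/r)^2\big)\xi_{t+1}^++C(\omega_t+h_t).$$
By (9) and Cauchy–Schwarz, $\sum(\omega_t+h_t)\le C\sqrt T$. Hence $\sum\xi^+_{t+1}\le C\sqrt T$. Since $\theta\le1-1/r+\xi^+_{t+1}$, (12) gives
$$1+\|F_t\|\le r+C(\xi_{t+1}^++\omega_t+h_t).$$
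Now (17) yields $\log\mathcal E\le2T\log r+C\sqrt T$.

*Case $r=1$.* Let $s_\xi=\sum\xi_{t+1}^3$ and $s_\eta=\sum\eta_t^3$. Sum (10), using $\xi_T=0$ and $\theta^2\xi\ge c\xi^3$. By (9) and Cauchy–Schwarz,
$$s_\xi\le C\sqrt{s_\xi}+C\Big(\sum\eta_t\xi_{t+1}^2\Big)^{1/2}+C\le C+C\sqrt{s_\xi+s_\eta}.$$
Squaring (11) gives
$$\eta_{t+1}^2\le\eta_t^2-\kappa\eta_t^3+C(\eta_t\xi_{t+1}^2+\xi_{t+1}^3+\chi_t).$$
Summing and applying Young's inequality gives $s_\eta\le C(1+s_\xi)$. Hence $s_\xi+s_\eta\le C$. By (18) and Hölder's inequality, $\sum\|F_t\|\le CT^{2/3}$. Then (17) gives $\log\mathcal E\le CT^{2/3}$.

*Case $r<1$.* After decreasing $\kappa$, (9)–(11) and Young's inequality give
$$\begin{aligned}\xi_t&\le\xi_{t+1}-\kappa\xi_{t+1}^2+C\chi_t(\xi_{t+1}+\eta_t),\\ \eta_{t+1}&\le\eta_t-\kappa\eta_t^2+C\xi_{t+1}^2+C\chi_t(\xi_{t+1}+\eta_t).\end{aligned}\tag{19}$$
One inequality runs backward in time and the other forward. We combine them by weighting with the distance to the boundary, a familiar device from interior estimates for elliptic equations.

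Fix $\varepsilon>0$. Greedily partition $\{1,\dots,T\}$ into intervals $[t_1,t_2]$ with $\sum_{t=t_1}^{t_2-1}\chi_t\le\varepsilon$. By (9), there are at most $1+C/\varepsilon$ intervals. On one of them, put
$$\ell_t=1+\min(t-t_1,\,t_2-t),\qquad \Xi=\max_{t_1\le t\le t_2}\ell_t\xi_t,\qquad \Xi'=\max_{t_1\le t\le t_2}\ell_t\eta_t .$$

If $\ell_t\ge2$, let $j=\lfloor\ell_t/2\rfloor\ge\ell_t/3$. The window $[t-j,t+j]$ lies in the interval, and on it $\xi_s\le2\Xi/\ell_t$ and $\eta_s\le2\Xi'/\ell_t$. Apply Lemma 5 to the first line of (19), from $t+j$ down to $t$, with $b=0$. Apply it to the second line, from $t-j$ up to $t$, with $b\le C\min(1,\Xi/\ell_t)$. Points with $\ell_t=1$ are covered by boundedness. We obtain
$$\Xi\le C+C\varepsilon(\Xi+\Xi'),\qquad \Xi'\le C+C\Xi+C\varepsilon(\Xi+\Xi'),$$
with $C$ independent of $\varepsilon$.

For a small fixed $\varepsilon$, these inequalities imply $\Xi+\Xi'\le C$. Each interval therefore contributes at most $C\log T$ to the sum of $\xi_t+\eta_t$. By (17) and (18), $\log\mathcal E\le C\log T$. ∎

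### E. Proof of the Lower Bounds in Theorems 2 and 3

Let $e$ be a unit vector with $\Lambda^{-1}e=re$. Given $b_t\ge0$ and $\sigma\ge0$, Lemma 2 provides a pattern with
$$H_t=b_t\,ee^\top E^\top,\qquad \mathbb E\beta_t^*=0\ \ (t\le T-2),\qquad \mathbb E\beta^*_{T-1}=\sigma e .$$
If $t\le T-2$ and $b_t=0$, then $\beta_t^*=0$ almost surely. Define
$$k_t=e^\top Q_t^{-1}e,\qquad y_t=\frac{\xi_{t+1}}{1+k_t\xi_{t+1}},\qquad \Gamma=|e|_W^2+|We|^2_{\Lambda^{-1}}>0 .$$
Then $c\le k_t\le C$ and $|k_t-1|\le C\rho^{T-t}$.

Backward induction in (3), (5), and (6) shows that $D_t$ and $\tilde D_t$ are $\xi_t$ and $y_t$ times $Eee^\top E^\top$. It also gives
$$G_t=0,\qquad F_t=\Lambda^{-1}\big(b_tR_\beta e+(1+b_t)y_te\big)e^\top,$$
$$\xi_t=(1+b_t)^2(y_t+ry_t^2)+2rb_t(1+b_t)y_t|e|_W^2+b_t^2\Gamma . \tag{20}$$

Taking means in (4) gives $\mathbb E\mu_t=0$ and $\mathbb E\nu_t=n_te$, where
$$n_{T-1}=\Gamma b_{T-1}\sigma,\qquad n_t\ge(1+ry_t)\,n_{t+1}\quad(t\le T-2).$$
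Also $\mathbb Ez_t=-n_{t+1}Q_t^{-1}e$. Hence
$$\mathcal E\ge c\sum n_t^2,\qquad \mathcal K\le C\Big(\sigma^2+\sum b_t^2\operatorname{Var}(e^\top q_t)\Big). \tag{21}$$
Step $t$ multiplies the centered part of $e^\top q_t$ by
$$\phi_t=\frac{1+b_t}{1+k_t\xi_{t+1}}=(1+b_t)(1-k_ty_t)$$
and adds independent noise of bounded variance.

*Theorem 2.* Take $b_t=0$ for $t\le T-2$ and $b_{T-1}=\sigma/\sqrt T$. Then $\phi_t\le1$ for $t\le T-2$, so $\operatorname{Var}(e^\top q_{T-1})\le CT$. By (21), $\mathcal K\le C\sigma^2$ and $\mathcal E\ge c\,\sigma^4(T-1)/T$. Choosing $\sigma^2=\delta/C$ proves the lower bound.

*Theorem 3.* Take $\sigma=b_{T-1}=1$. For $t\le T-2$, take $b_t=b$, where $b=0$ if $r\ne1$ and $b=T^{-2/3}$ if $r=1$. Put $\tau_t=1/\xi_t$, so that $\tau_{T-1}=1/\Gamma$. For $t\le T-2$, we have $y_t=1/(\tau_{t+1}+k_t)$, and (20) gives
$$\tau_t\le(1+b)^{-2}\,\psi(\tau_{t+1}+k_t),\qquad \psi(s):=\frac{s^2}{s+r}=s-r+\frac{r^2}{s+r}, \tag{22}$$
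with equality when $b=0$. In each case we show that $\mathcal K\le C$ for all large $T$, and we take this constant as $\delta_1$.

*Case $r>1$.* The increment $\tau_t-\tau_{t+1}$ is always at most $k_t$. It is at most $|k_t-1|$ when $\tau_{t+1}\ge r^2/(r-1)$. So $\tau_t$ is bounded. On bounded subsets of $[0,\infty)$, the map $\psi$ is a strict contraction, and $\tau_*=1/(r-1)$ satisfies $\psi(\tau_*+1)=\tau_*$. Thus
$$|\tau_t-\tau_*|\le(1-c)\big(|\tau_{t+1}-\tau_*|+|k_t-1|\big),$$
and these errors have bounded sum. It follows that $\phi_t$ and $1+ry_t$ differ from $1/r$ and $r$ by summable errors. Hence $\operatorname{Var}(e^\top q_{T-1})\le C$ and $n_1\ge cr^T$. By (21), $\mathcal K\le C$ and $\mathcal E\ge cr^{2T}$.

*Case $r<1$.* Equation (22) first gives $\tau_t\ge(1-r)(T-t)-C$. Substituting this back gives $\tau_t=(1-r)(T-t)+O(\log(T-t+1))$. Thus $y_t$ and $k_ty_t$ differ from $1/((1-r)(T-t))$ by summable errors. Therefore
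$$\prod_{s=t}^{T-2}\phi_s\le C(T-t)^{-1/(1-r)},\qquad n_t\ge c\,(T-t)^{r/(1-r)} .$$
The first bound is square summable, so $\operatorname{Var}(e^\top q_{T-1})\le C$. By (21), $\mathcal K\le C$ and $\mathcal E\ge c\,T^{(1+r)/(1-r)}$, which is the stated power of $T$.

*Case $r=1$.* By (22),
$$\tau_t\le(1+b)^{-2}\Big(\tau_{t+1}+|k_t-1|+\frac1{1+\tau_{t+1}}\Big).$$
In particular $\tau_t\le C(T-t)$, so $\tau_{t+1}|k_t-1|\le C$. Squaring gives $\tau_t^2\le(\tau_{t+1}^2+C)/(1+b)$, and hence $\tau_t^2\le C\min(T-t,\,1/b)$. For large $T$ and all $t\le T-2$, it follows that
$$y_t\ge c\sqrt b,\qquad \phi_t\le\exp\!\big(-c\max\{(T-t)^{-1/2},\sqrt b\}\big).$$
Consequently $\operatorname{Var}(e^\top q_t)\le C/\sqrt b$ for all $t\le T-1$, while
$$\operatorname{Var}(e^\top q_{T-1})\le C\sum_{j\ge0}\exp(-c\sqrt j)\le C .$$
By (21), $\mathcal K\le C(1+Tb^{3/2})\le C$, and
$$\mathcal E\ge c\,n_1^2\ge c\exp(cT\sqrt b)=c\exp(cT^{2/3}).$$
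This completes the proof. ∎
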